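# A Short Analysis of the Average Rate Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

A processor of variable speed can save energy by spreading each job evenly between its arrival time and its deadline. The main theorem of Yao, Demers and Shenker states that, for the power function $P(s)=s^p$ with $p\ge2$, this Average Rate heuristic has competitive ratio between $p^p$ and $2^{p-1}p^p$. We give a short, self-contained proof, valid in their single-processor model for every real $p>1$. The upper bound comes from the chain rule, convexity and Hölder's inequality, with no transformation of the instance and no potential function. A small refinement shows that the ratio is exactly $\big(p\max_{0\le y\le1}\frac{1+y}{1+y^p}\big)^p$. This is $3+2\sqrt2$ for $p=2$ and $64$ for $p=3$.

## 1 Introduction

The power drawn by a processor grows faster than its speed, so a scheduler saves energy by working slowly and steadily. When jobs have deadlines and are not known in advance, a natural rule is to give each job the constant rate that finishes it just in time, and to run the processor at the sum of these rates. This rule is the Average Rate heuristic (AVR).

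Yao, Demers and Shenker [6] introduced the model and the heuristic. Their main result (Theorem 3 of [6], of which Theorem 2 is the case $p=2$) says that for $P(s)=s^p$ and $p\ge2$, the competitive ratio $r_p$ of AVR satisfies

$$p^p\le r_p\le 2^{p-1}p^p.$$

They first cut up the jobs so that an optimal schedule is always ahead of, or always behind, the average rate on each piece. Three further reductions make the instance non-preemptive, aligned and nested, and an eigenvalue bound finishes the argument. They give this proof for $p=2$ and outline it for larger $p$.

The simplest earlier proof of the upper bound that we know is by Bansal, Bunde, Chan and Pruhs [2]. It retains the division into two types of jobs, and replaces the matrix analysis by a potential function. The same paper shows that $r_p\ge((2-\delta)p)^p/2$, where $\delta\to0$ as $p\to\infty$. For $p=3$, the bounds tabulated in [1] are $48\le r_3\le108$.

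In this paper we classify individual CPU cycles, rather than jobs, as early or late. The nesting that [6] obtains by successive reductions then becomes a triviality: an interval that contains two points contains everything between them. The proof therefore applies directly to any instance and any feasible schedule. It needs no reduction, no potential function, and no property of optimal schedules.

Several ingredients are borrowed. The contrast between "ahead" and "behind", with the resulting factor $2^{p-1}$, is from [6]. Differentiating a $p$-th power and then applying Hölder's inequality is the classical route to Hardy's inequality [5, Chapter IX], and a discrete version of it is Lemma 6.1 of [6]. The exact constant, and the example that attains it, were suggested by the work of Grafakos and Montgomery-Smith [4] on maximal functions. Our proofs assume none of these results.

Section 2 recalls the model. Section 3 describes AVR and gives an example for the lower bound $p^p$. Section 4 proves the upper bound, which completes the theorem of [6]. Section 5, which is not needed for that theorem, determines $r_p$ exactly; we have not found this value of $r_p$ in the literature. Section 6 has some closing remarks.

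## 2 The Model

We use the model of [6]. An instance is a finite, nonempty set $J$ of jobs in a time interval $[t_0,t_1]$. Job $j$ has

- an *interval* $I_j=[a_j,b_j]\subseteq[t_0,t_1]$, from its arrival time $a_j$ to its deadline $b_j>a_j$;
- a *requirement* of $R_j>0$ cycles.

A *schedule* specifies a speed $u(x)\ge0$ at each time $x$, and the job $job(x)$ being executed whenever $u(x)>0$. Both functions are piecewise constant with finitely many pieces. The schedule is *feasible* if each job $j$ receives $R_j$ cycles during $I_j$. We may assume that no job is executed outside its interval, since idling instead only saves energy.

Fix a real number $p>1$, and write $\|g\|=(\int|g|^p)^{1/p}$. Integrals without limits are over $[t_0,t_1]$. A schedule with speed $u$ uses energy $\|u\|^p$. Let $\mathrm{OPT}(J)$ be the infimum of this energy over the feasible schedules for $J$.

## 3 The Average Rate Heuristic

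The *density* of job $j$ is $d_j=R_j/|I_j|$. AVR executes jobs in earliest-deadline order at speed

$$s(t)=\sum_{j:\;t\in I_j}d_j .$$

Its energy is $\mathrm{AVR}(J)=\|s\|^p$, and its *competitive ratio* is $r_p=\sup_J \mathrm{AVR}(J)/\mathrm{OPT}(J)$.

The following instance is a variant of Example 2 of [6], with the densities chosen to telescope.

**Example 1.** For $k=1,\dots,n$, job $k$ has interval $[0,k]$ and density

$$d_k=k^{-1/p}-(k+1)^{-1/p}.$$

Put $L=\ln(n+1)$. By the mean value theorem, $R_k=kd_k\le k^{-1/p}/p$. Executing job $k$ at speed $R_k$ during $[k-1,k]$ shows that

$$\mathrm{OPT}(J)\le p^{-p}\sum_{k=1}^n\frac1k\le p^{-p}(L+1).$$

The speed of AVR at time $t>0$ is

$$f(t):=\sum_{k:\;t\le k\le n}d_k\;\ge\;(t+1)^{-1/p}-(n+1)^{-1/p}. \tag{1}$$

Indeed, for $t\le n$ the sum equals $\lceil t\rceil^{-1/p}-(n+1)^{-1/p}$, and for $t>n$ the right side is negative. On $[0,n]$, the function $(t+1)^{-1/p}$ has norm $L^{1/p}$, and the constant $(n+1)^{-1/p}$ has norm less than $1$. The triangle inequality gives $\mathrm{AVR}(J)^{1/p}\ge L^{1/p}-1$. Letting $n\to\infty$, we obtain $r_p\ge p^p$.

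## 4 Analysis of AVR

Fix an instance $J$ and any feasible schedule for it, with speed $u$. As before, $s$ is the speed of AVR. We first split $s$ into two parts, and then bound the two parts together.

### 4.1 Early and Late Cycles

Take the cycles that the fixed schedule executes at time $x$, and spread them evenly over the interval of their job. That is, define

$$K(x,t)=\begin{cases}u(x)/|I_j| & \text{if } job(x)=j \text{ and } t\in I_j,\\ 0&\text{otherwise.}\end{cases}$$

Then

$$\int K(x,t)\,dt=u(x),\qquad \int K(x,t)\,dx=s(t). \tag{2}$$

The first identity is immediate. The second holds because each job $j$ with $t\in I_j$ contributes $R_j/|I_j|$. Moreover,

$$K(z,t)\le K(z,x)\quad\text{whenever $x$ lies between $z$ and $t$.} \tag{3}$$

For if $K(z,t)>0$, the interval of $job(z)$ contains both $z$ and $t$. It therefore contains $x$, and the two sides are equal.

Now write $s=A+B$, according to whether the fixed schedule executes the cycles before or after time $t$:

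$$A(t)=\int_{t_0}^{t}K(x,t)\,dx,\qquad B(t)=\int_t^{t_1}K(x,t)\,dx .$$

Let $M=\max(A,B)$. These functions are bounded, and $\|M\|>0$ since $M\ge s/2$.

### 4.2 Competitive Ratio

**Lemma 4.1** $\displaystyle\int(A^p+B^p)\le p\,\|u\|\,\|M\|^{p-1}.$

*Proof.* Fix $t$, and for $x\le t$ let $F(x)=\int_{t_0}^xK(z,t)\,dz$. This function is continuous and piecewise linear, with $F(t_0)=0$ and $F(t)=A(t)$. By Eq. 3, $F(x)\le A(x)\le M(x)$. Hence, by the chain rule,

$$A(t)^p=p\int_{t_0}^tF'(x)F(x)^{p-1}dx\le p\int_{t_0}^tK(x,t)M(x)^{p-1}dx .$$

Symmetrically, for $x\ge t$ we have $\int_x^{t_1}K(z,t)\,dz\le B(x)\le M(x)$, and so

$$B(t)^p\le p\int_t^{t_1}K(x,t)M(x)^{p-1}dx .$$

Add the two inequalities and integrate over $t$. By Eq. 2 and Hölder's inequality,

$$\int(A^p+B^p)\le p\int u\,M^{p-1}\le p\,\|u\|\,\|M\|^{p-1}.\qquad\square$$

**Theorem 1.** *If $p>1$ is real and $P(s)=s^p$, then $p^p\le r_p\le2^{p-1}p^p$.*

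*Proof.* Example 1 gives the lower bound. For the upper bound, let $Z=\int(A^p+B^p)$. Since $\|M\|^p\le Z$, Lemma 4.1 gives $Z\le p\|u\|Z^{1-1/p}$, that is, $Z\le p^p\|u\|^p$. By convexity,

$$\mathrm{AVR}(J)=\int(A+B)^p\le2^{p-1}Z\le2^{p-1}p^p\|u\|^p .$$

Take the infimum over feasible schedules. $\square$

## 5 The Exact Ratio

The proof of Theorem 1 uses two estimates that cannot both be tight. The bound $\|M\|^p\le Z$ is an equality only when $\min(A,B)=0$, and the convexity bound only when $A=B$. Keeping track of $\min(A,B)$ removes the loss. Define

$$c(y)=p\,\frac{1+y}{1+y^p}\qquad(0\le y\le1).$$

The matching instance is a two-sided version of Example 1.

**Example 2.** Fix $0<y\le1$ and put $\gamma=y^p$. For each $k=1,\dots,n$, take two jobs with intervals $[-\gamma k,k]$ and $[-k,\gamma k]$. Both have the density $d_k$ of Example 1.

Each of these two jobs requires $(1+\gamma)kd_k$ cycles. Executing them during $[k-1,k]$ and $[-k,-k+1]$ respectively shows, as before, that

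$$\mathrm{OPT}(J)\le2(1+\gamma)^pp^{-p}(L+1).$$

The speed of AVR is an even function, and $s(t)=f(t)+f(t/\gamma)$ for $t>0$. Since $(t/\gamma+1)^{-1/p}=y(t+\gamma)^{-1/p}\ge y(t+1)^{-1/p}$, Eq. 1 gives

$$s(t)\ge(1+y)(t+1)^{-1/p}-2(n+1)^{-1/p}\qquad(t>0).$$

By the triangle inequality on $[0,n]$, we have $(\mathrm{AVR}(J)/2)^{1/p}\ge(1+y)L^{1/p}-2$. Letting $n\to\infty$, we obtain $r_p\ge c(y)^p$.

**Theorem 2.** *If $p>1$ is real and $P(s)=s^p$, then*

$$r_p=\Big(p\max_{0\le y\le1}\frac{1+y}{1+y^p}\Big)^p .$$

*Proof.* Examples 1 and 2 give $r_p\ge c(y)^p$ for every $y\in[0,1]$. Conversely, in the setting of Section 4, let $m=\min(A,B)$ and $y=\|m\|/\|M\|\in[0,1]$. The left side of Lemma 4.1 equals $\int(M^p+m^p)=(1+y^p)\|M\|^p$, so $(1+y^p)\|M\|\le p\|u\|$. Therefore

$$\|s\|=\|M+m\|\le(1+y)\|M\|\le c(y)\|u\| .$$

Bound $c(y)$ by its maximum, raise to the power $p$, and take the infimum over feasible schedules. $\square$

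For $p=2$, the maximum is at $y=\sqrt2-1$, and $r_2=(1+\sqrt2)^2=3+2\sqrt2\approx5.83$. For $p=3$, we have $c(y)=3/(1-y+y^2)$, whose maximum is $c(1/2)=4$, so $r_3=64$.

It was conjectured in [6] that $r_p=p^p$. The lower bounds of [2] already refute this for $p=3$ and for large $p$. Since $c(y)>p$ for $0<y<1$, Theorem 2 shows that the equality fails for every $p>1$.

**Remark.** Let $\mathcal Mg(x)$ be the supremum of the averages of $|g|$ over the intervals containing $x$. Grafakos and Montgomery-Smith [4] computed the norm of this uncentered maximal operator on $L^q(\mathbb R)$. For $q=p/(p-1)$, their value is $\max_y c(y)$. By Eq. 2, we have $\int sg\le\int u\,\mathcal Mg$ for all $g\ge0$, so the upper bound in Theorem 2 can also be deduced from their theorem by duality. The intervals of Example 2 are modeled on the optimal averaging intervals for their extremal function $|t|^{-1/q}$. Their proof also treats left and right separately, but goes through level sets and the sunrise lemma, which Lemma 4.1 avoids.

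## 6 Conclusion

The upper bounds in this paper rest on two facts about AVR. It redistributes the cycles of any feasible schedule (Eq. 2), and the share of a cycle that it places at time $t$ does not increase as $t$ moves away from that cycle's execution time (Eq. 3). One lemma turns these facts into the upper bound of Yao, Demers and Shenker, and also into the sharp upper bound, for every power function $s^p$ with $p>1$.

The other heuristic proposed in [6], Optimal Available, was shown to be $p^p$-competitive by Bansal, Kimbrel and Pruhs [3] using a potential function. We leave open whether following individual cycles gives an equally short proof of that result.
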